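# Learning from Imperfect Human Feedback without Knowing the Imperfection: Sharp Rates and the Role of the Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Yao, Liu and Xu model Learning from Imperfect Human Feedback (LIHF) as a $d$-dimensional dueling bandit with strongly concave utility, in which the corruption at round $t$ is $O(t^{\rho-1})$. Their main theorem gives regret $\tilde O(d\sqrt T+dT^\rho)$ when $\rho$ is known. We give an algorithm that does not know $\rho$ and has regret $\tilde O(d\sqrt T+d^{3/4}T^\rho)$ on every convex body, and $\tilde O(d\sqrt T+\sqrt d\,T^\rho)$ on the ball. Both rates are optimal up to logarithms, which corrects the previously stated lower bound. We then remove the decay assumption, which they left open. For arbitrary corruption with a known budget, we determine the minimax regret on each action set separately, up to logarithmic factors and an additive $\tilde O(d\sqrt T)$. Our main tool reduces the statistical error of any bounded-weight gradient estimator to $\tilde O(d/\sqrt n)$ while preserving its robustness.

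## 1 Introduction

Recommender systems and generative models are often tuned by asking people which of two options they prefer. The continuous dueling bandit of Yue and Joachims (2009) describes this process when the answers reflect a fixed utility. People also misjudge their own preferences, especially in early interactions. Cheng et al. (2024) capture this by adding a corruption of size $O(t^{\rho-1})$ to the utility difference at round $t$.

Their algorithm, RoSMID, is tuned with $\rho$ and has the guarantee $\tilde O(d\sqrt T+dT^\rho)$, with constants that depend on a self-concordant barrier. They state a matching lower bound and read it as evidence that an imperfect user may be as hard to learn from as an arbitrary adversary. They also ask whether the same upper bound can be reached without decay.

**Our Setting and Contributions.** We work in their model. The following minimax rates hold up to logarithms and are capped at $T$.

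| Corruption | Learner is told | Worst action set | Unit ball |
|---|---|---|---|
| $O(t^{\rho-1})$ at round $t$ | nothing about it | $d\sqrt T+d^{3/4}T^\rho$ | $d\sqrt T+\sqrt d\,T^\rho$ |
| Arbitrary, total at most $C$ | $C$ | $d\sqrt T+dC$ | $d\sqrt T+\sqrt d\,C$ |

Our first main result is the top row (Theorems 1 and 2). The upper bound needs neither a barrier nor an interior optimum. It also needs no decay, provided the size of each corruption is capped before the learner moves.

Our second main result concerns arbitrary corruption. The bottom row answers the open question, and Theorem 3 goes beyond the worst case by identifying the cost of corruption on each action set. Here knowledge of the budget is necessary (Proposition 1). LIHF is therefore easier than arbitrary corruption in two respects: its dimension dependence is smaller, and adapting to its unknown level costs only logarithms.

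These are statistical guarantees. We do not claim polynomial running time, and we do not optimize the dependence on the condition number.

**Comparisons with Related Works.** Our upper bound is incompatible with the $\Omega(dT^\rho)$ bound in Theorem 1 of Cheng et al., read with dimension-free constants. For $d=T^{1/4}$ and $\rho=3/4$, their bound is $\Omega(T)$ and ours is $\tilde O(T^{15/16})$. Their proof uses a different corruption for each coordinate being tested, whereas summing over coordinates requires one corruption that hides all of them. We use none of their results.

Kumagai (2017) and Lu et al. (2026) obtain barrier-dependent $\tilde O(\sqrt T)$ regret from uncorrupted comparisons. With value feedback, Ito (2020) obtains $\tilde O(d\sqrt T)$ for interior optima, and Cheng, Hatano and Takimoto (2026) study perturbed smooth convex losses. Corrupted duels have been studied for finitely many arms (Saha and Gaillard, 2022) and linear utilities (Di et al., 2024).

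For linear bandits, Liu et al. (2024) show that corruption has coefficient $\sqrt d$ when its size is fixed before the action, and $d$ otherwise. For zeroth-order optimization on a ball, Pasechnyuk-Vilensky et al., following Risteski and Li (2016), find the amplification factor $\sqrt d$ for smooth strongly convex functions. Our rate on the ball is the regret counterpart of theirs, and our lower bounds use the same hiding principle. The preprint arXiv:2612.49284 studies query complexity under systematic errors on general bodies.

Several of our tools are borrowed. The averaging of design points is in the spirit of Maurey's empirical method, and our hard action set is a random polytope of Gluskin type. Running several levels at different frequencies is due to Lykouris et al. (2018). The quantity in Theorem 3 is modeled on the decision-estimation coefficient of Foster et al. (2021). The simplex example and Proposition 1 adapt arguments of Bogunovic et al. (2021). We also rely on the $MM^*$ estimate of Bizeul and Klartag (2025).

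## 2 The Problem of Learning under Unknown Imperfection

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball, and $Z$ for a standard Gaussian vector. A *body* is a compact convex set with nonempty interior. For a body $K$, let $\Pi_K$ be the Euclidean projection onto $K$, and let
$$\|g\|_K=\max_{v\in K-K}\langle g,v\rangle .$$

**Basics of the Model.** At round $t$ the learner presents $a_t,a_t'\in\mathcal A$ and the adversary then chooses $c_t$. The learner sees a bit $Y_t$ with conditional mean $\sigma(\mu(a_t)-\mu(a_t')+c_t)$. We assume:

1. $\mathcal A\subseteq R\mathbb B$ is a body in $\mathbb R^d$.
2. $\mu$ belongs to the class $\mathcal U$ of $L$-Lipschitz, $\alpha$-strongly concave functions on $\mathcal A$ with $\kappa$-Lipschitz gradient. Its maximizer is $a^*$.
3. $\sigma:\mathbb R\to[0,1]$ is nondecreasing and $L_1$-Lipschitz, with $\sigma(y)+\sigma(-y)=1$. Its derivative is $L_2$-Lipschitz on $[-2LR,2LR]$, and $\sigma'(0)\ge l>0$.

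The learner knows $\mathcal A$, $T$ and these constants, but need not know $\sigma$. The symbols $\lesssim$, $O$ and $\Omega$ hide factors depending only on these constants. The symbol $\tilde O$ also hides powers of $\log T$.

**Modeling the Imperfection.**

**Definition 1.** Feedback is *$(E,C)$-imperfect* if there are numbers $\epsilon_t\ge0$, each determined before round $t$ begins, such that almost surely
$$\sum_{t\le T}\epsilon_t\le E,\qquad \sum_{t\le T}(|c_t|-\epsilon_t)_+\le C.$$

The $\rho$-imperfect feedback of Cheng et al. satisfies $|c_t|\le C_\kappa t^{\rho-1}$ with $\rho\in[0,1]$. It is covered by $E=C_\kappa T^\rho(1+\log T)$ and $C=0$. Arbitrary corruption with budget $C$ is the case $E=0$.

**Learning goal.** The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\big[\sigma(\mu(a^*)-\mu(a_t))+\sigma(\mu(a^*)-\mu(a_t'))-1\big].$$
On $[0,2LR]$ we have $\frac l2\min\{y,l/L_2\}\le\sigma(y)-\frac12\le L_1y$. The regret is therefore within constant factors of the expected total suboptimality of the $2T$ actions. We use this throughout.

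## 3 The Intrinsic Limit of LIHF, Revisited

**Theorem 1.** *Let $R=1$, $\alpha=1/4$, $\kappa=L=2$, and let $\sigma$ be logistic. For all $d\ge1$, $T\ge2$, $\rho\in[0,1]$ and $C_\kappa>0$, there is a body on which every learner, even one knowing $\rho$ and $C_\kappa$, suffers*
$$\mathrm{Reg}_T\gtrsim\min\Big\{T,\ d\sqrt T+C_\kappa\Big(\frac d{\log T}\Big)^{3/4}T^\rho\Big\}$$
*for some twice continuously differentiable $\mu\in\mathcal U$ and some $\rho$-imperfect feedback. On $\mathcal A=\mathbb B$ the same holds with exponent $1/2$ in place of $3/4$.*

*Proof sketch.* A random unit direction has correlation about $d^{-1/2}$ with any fixed action, so a corruption of that size hides it. This gives the bound on the ball. In a polytope with nearly orthogonal vertices, each point is a sparse combination of vertices plus a residual of length about $d^{-1/4}$. A function of bounded curvature can cancel the signal carried by the sparse part. The adversary then only has to hide a signal of size $d^{-1/4}d^{-1/2}$. Appendix A gives the proof.

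## 4 A Tight LIHF Algorithm for Unknown $\rho$

**Theorem 2.** *On every body $\mathcal A$, Algorithm 1, given $C$ but not $E$, satisfies*
$$\mathrm{Reg}_T\le\tilde O\big(d\sqrt T+d^{3/4}E+dC\big)$$
*for all $(E,C)$-imperfect feedback. If $\mathcal A$ has a $\nu$-self-concordant barrier, a variant satisfies $\mathrm{Reg}_T\le\tilde O\big(d\sqrt T+\nu\sqrt d\,(E+C)\big)$.*

Taking $C=0$ gives the top row of the table with no knowledge of $\rho$ or $C_\kappa$, since the ball has $\nu=1$. We describe the algorithm and its analysis in four steps. The proofs are in Appendix B.

We may assume $T\ge\max\{3,d^2\}$, because the regret is always $O(T)$. Define the constants
$$\omega=l\alpha,\quad \beta=L_1\kappa+L_2L^2,\quad G=L_1L,\quad q=\frac\beta\omega\ge1,\quad \theta=\frac1{48q^3},\quad\lambda=\frac{\theta}{256q},$$
and put $\Gamma_{\max}=4d\log T/\lambda$.

The function $F=\sigma'(0)\mu$ is $G$-Lipschitz and $\omega$-strongly concave, with $\beta$-Lipschitz gradient. Write $\mathrm{gap}(a)=F(a^*)-F(a)$. A body $K\subseteq\mathcal A$ is *$\Delta$-good* if
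$$\{a\in\mathcal A:\mathrm{gap}(a)\le\theta\Delta\}\subseteq K\subseteq\{a\in\mathcal A:\mathrm{gap}(a)\le\Delta\}.$$
Since $\mathrm{gap}(a)\ge\frac\omega2\|a-a^*\|^2$, the diameter $D$ of such a body satisfies
$$D^2\le8\Delta/\omega,\qquad\lambda\beta D^2\le\theta\Delta/32.\tag{1}$$
Set $\Delta_m=2RG\,2^{-m}$. Then $\mathcal A$ is $\Delta_0$-good.

**Step 1: estimating one directional derivative robustly**

Let $\mathcal H_x$ be the set of $G$-Lipschitz functions $h$ on $\mathcal A$ with $\beta$-Lipschitz gradient and $h(x)=0$. It contains
$$h_x(a)=\sigma(\mu(a)-\mu(x))-\tfrac12,$$
and $\nabla h_x(x)=\nabla F(x)$.

**Definition 2.** A *$(\Gamma_2,\Gamma_\infty)$-probe* for $(K,x,\Delta)$ is a random action $A\in\mathcal A$ together with random weights $(w_v)_{v\in K-K}$ such that, for all $v\in K-K$ and $h\in\mathcal H_x$,
$$\big|\mathbb E[w_vh(A)]-\langle\nabla h(x),v\rangle\big|\le\frac{\theta\Delta}{16}+\frac{22RG}T,\qquad \mathbb Ew_v^2\le\Gamma_2^2,\qquad|w_v|\le\Gamma_\infty .$$

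**Lemma 1 (Probes).** *For every body $K\subseteq\mathcal A$ and $x\in K$, one can construct $A\in K$ and weights that form a probe whenever $K$ is $\Delta$-good, with either of the following parameters:*

*(a) $\Gamma_2=3d^{3/4}/\lambda$ and $\Gamma_\infty=\Gamma_{\max}$;*

*(b) $\Gamma_2=2\psi\sqrt d/\lambda$ and $\Gamma_\infty=2\Gamma_2\log T$, if $K$ lies between an ellipsoid and its concentric $\psi$-dilate, where $1\le\psi\le\sqrt d$.*

Part (a) averages $k$ points from an optimal design. This divides the curvature bias by $k$ and multiplies the weights by only $\sqrt k$. The choice $k\approx\sqrt d$ gives the exponent $3/4$.

**Step 2: estimating all directions with no loss of robustness**

A union bound over all directions would give statistical error $\Gamma_2\sqrt{d/n}$, which is too large. We instead use the probe only on a coarse net, and use Gaussian queries for the remainder.

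**Lemma 2 (Gaussian fit).** *For every body $K$ there are a point $z$ and an invertible matrix $S$ with $\mathbb P(z+SZ\notin\operatorname{int}K)\le T^{-2}$ and $\mathbb E\|S^{-\top}Z\|_K=\tilde O(d)$.*

Let $\mathcal N$ be a maximal $\Gamma_2$-separated subset of $K-K$ in the norm $\|S^{-1}\cdot\|$. Let $u(v)$ be a point of $\mathcal N$ nearest to $v$ in this norm.

> **Estimate**$(K,x,\Delta,n)$
>
> 1. Draw $n$ independent copies $(A_i,w_{\cdot,i})$ of the probe and present $(A_i,x)$. For $u\in\mathcal N$, set $\hat y_u=\frac1n\sum_iw_{u,i}(Y_i-\frac12)$.
> 2. Draw $Z_1,\dots,Z_n$ and present $\big(x+\lambda(\Pi_K(z+SZ_i)-x),\,x\big)$. From these answers, set $\tilde g=\frac1{\lambda n}\sum_iS^{-\top}Z_i(Y_i-\frac12)$.
> 3. Put $\hat y(v)=\hat y_{u(v)}+\langle\tilde g,v-u(v)\rangle$. Return a minimizer $\hat g$ of $\sup_{v\in K-K}|\langle g,v\rangle-\hat y(v)|$.

Each random draw is made in the round where it is used.

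**Lemma 3 (Estimation error).** *Let $K$ be $\Delta$-good and $x\in K$, and use a probe with $1\le\Gamma_2\le\Gamma_\infty\le\Gamma_{\max}$. Suppose that while the call is active, each round is assigned to it by a fresh coin of bias $p$. There is a known factor $\Lambda=\tilde O(1)$, $\Lambda\ge1$, such that with probability $1-O(1/T)$, given the history at the start of the call, either the call is unfinished or*
$$\|\hat g-\nabla F(x)\|_K\le\frac{\theta\Delta}4+\frac\Lambda n\big(d\sqrt T+\Gamma_2\,pE+\Gamma_\infty C\big).$$

The statistical term does not involve $\Gamma_2$. The reason is Sudakov's inequality, which gives $\Gamma_2\sqrt{\log|\mathcal N|}=\tilde O(d)$: a noisier probe is used on a correspondingly smaller net.

**Step 3: halving the suboptimality**

Let $Q=\lceil q\log(48q^2)\rceil$.

> **Shrink**$(K,\Delta,n)$
>
> Start from any $x\in K$. Repeat $Q$ times: obtain $\hat g$ from Estimate and replace $x$ by $\Pi_K(x+\hat g/\beta)$. Obtain one more estimate $\hat g$ at the final $x$, and return
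> $$K'=\big\{y\in K:\langle\hat g,y-x\rangle-\tfrac\omega2\|y-x\|^2\ge-2\theta\Delta\big\}.$$

Shrink uses $2(Q+1)n$ rounds. Its output is the intersection of $K$ with a Euclidean ball.

**Lemma 4 (Halving).** *If $K$ is $\Delta$-good and all $Q+1$ estimates satisfy $\|\hat g-\nabla F(x)\|_K\le\theta\Delta$, then $K'$ is $(\Delta/2)$-good.*

**Step 4: adapting to the unknown imperfection**

We keep nested sets at all accuracies. Coarse levels are visited rarely, so they receive a small share of $E$. Fine levels may be misled, but they only play inside the coarse ones.

> **Algorithm 1: Nested Shrinking for Imperfect Dueling**
>
> Use the probes of Lemma 1(a). Set $B=d\sqrt T+\Gamma_\infty C$, $N=\lceil4\Lambda B/(\theta\Delta_0)+4\log T\rceil$ and $K_{0,0}=\mathcal A$. For epochs $j=0,1,\dots$, until round $T$:
>
> 1. For each level $m=0,\dots,j$, start Shrink$(K_{j,m},\Delta_m,N2^m)$.
> 2. In each of $4(Q+1)N(2^{j+1}-1)$ rounds, pick level $m$ with probability $p_{j,m}=2^m/(2^{j+1}-1)$ and let it make its next query. A finished level presents $(x,x)$ for its last $x$.
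> 3. Let $K'_{j,m}$ be the output of level $m$, or $K_{j,m}$ if it has not finished. Set $K_{j+1,0}=\mathcal A$. For $m=0,\dots,j$, set $K_{j+1,m+1}=K_{j+1,m}\cap K'_{j,m}$ if this set has nonempty interior, and $K_{j+1,m+1}=K_{j+1,m}$ otherwise.

### 4.1 A Further Application: Arbitrary Corruption on Each Action Set

Lemma 3 accepts any probe, so we can give it the best probe that $\mathcal A$ admits. By duality, the only obstruction to a good probe is the following.

**Definition 3.** A *$(\Delta,\gamma)$-decoy* on $\mathcal A$ consists of $\mu_0\in\mathcal U$ and a finitely supported random $\mu_1\in\mathcal U$ such that $\max\mu_1\ge\max\mu_0+\Delta$ always, and
$$\gamma\,\mathbb E|\mu_1(a)-\mu_0(a)|\le\Delta+\max\mu_0-\mu_0(a)\qquad\text{for all }a\in\mathcal A.$$
Let $\gamma_{\mathcal A}(\Delta)$ be the supremum of the $\gamma$ for which one exists, and set
$$\Phi_{\mathcal A}(T,C)=\sup_{\Delta>0}\min\{T\Delta,\ \gamma_{\mathcal A}(\Delta)\,C\}.$$

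This quantity involves neither the link nor the sampling noise. Taking $\mu_1=\mu_0+\Delta$ shows that $\gamma_{\mathcal A}\ge1$.

**Theorem 3.** *Suppose $\kappa\ge4\alpha$, $L\ge6\alpha R$ and $C\le T$. For every body $\mathcal A$ of diameter at least $R$ and every admissible link, the minimax regret $\mathrm{Reg}_T^*$ under arbitrary corruption with known budget $C$ satisfies*
$$\Omega\big(\Phi_{\mathcal A}(T,C)\big)-O(1)\ \le\ \mathrm{Reg}_T^*\ \le\ \tilde O\big(\Phi_{\mathcal A}(T,C)+d\sqrt T\big).$$

For example, take the constants of Theorem 1, and suppose $\mathcal A$ contains $0,e_1,\dots,e_d$. Let $\mu_0(a)=-\|a\|^2/2$ and $\mu_1(a)=\mu_0(a)+a_i$, with $i$ uniform. This is a decoy with $\Delta=1/2$ and $\gamma=d/(2\max_{a\in\mathcal A}\|a\|_1)$. Hence $\Phi_{\mathcal A}\ge\frac12\min\{T,dC\}$ on the simplex $\operatorname{conv}\{0,e_1,\dots,e_d\}$, and $\Phi_{\mathcal A}\ge\frac12\min\{T,\sqrt d\,C\}$ on the ball. With Theorem 2 and Appendix A.1, this gives the bottom row of the table.

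**Proposition 1 (Efficiency-robustness tradeoff).** *On the simplex, with the constants of Theorem 1, suppose a learner has regret at most $B$ on every uncorrupted instance. Then arbitrary corruption with budget $O(B)$ forces regret $\Omega(T)-O(B)$ on some instance.*

This instance has its optimum on the boundary. It shows that Proposition 2 of Cheng et al. cannot cover that case. The constant in their proof contains the supremum of the barrier's Hessian over $\mathcal A$, which is infinite. Appendices C and D prove Theorem 3 and Proposition 1.

## 5 Conclusion

Up to logarithms, the minimax regret of LIHF is $\min\{T,\,d\sqrt T+d^{3/4}T^\rho\}$, whether or not $\rho$ is known. Under arbitrary corruption with a known budget, the additional cost on each action set is governed by $\Phi_{\mathcal A}$. It remains open to give a set-by-set description for $\rho$-imperfect feedback, and to determine on which action sets these rates can be reached in polynomial time.

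## References

- P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
- I. Bogunovic, A. Losalka, A. Krause and J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- Y. Cheng, F. Yao, X. Liu and H. Xu. Learning from imperfect human feedback: a tale from corruption-robust dueling. arXiv:2405.11204, 2024.
- Z. Cheng, K. Hatano and E. Takimoto. Adversarial bandit optimization with globally bounded perturbations to convex losses. arXiv:2606.19891, 2026.
- Q. Di, J. He and Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776, 2024.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
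- S. Ito. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. AISTATS, 2020.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.
- W. Kumagai. Regret analysis for continuous dueling bandit. NeurIPS, 2017.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
- Y. Lu, H. Jadav, M. Pedramfar, R. Singh and V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.
- T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, revised version.
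- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
- *Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body*. arXiv:2612.49284.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. ICML, 2009.

## Appendix A. Proof for Theorem 1

It suffices to prove the two terms separately, each capped at $T$.

### A.1 The statistical term

This is Assouad's argument. On $\mathbb B$, without corruption, let $\mu_\vartheta(a)=-\frac12\|a-\vartheta\|^2$, where $\vartheta\in\{\pm b\}^d$ and $b^2=\min\{1/d,1/\sqrt{2T}\}$. Put
$$R_i(\vartheta)=\mathbb E_\vartheta\sum_t\big[(a_{t,i}-\vartheta_i)^2+(a'_{t,i}-\vartheta_i)^2\big].$$
Let $\vartheta'$ differ from $\vartheta$ only in coordinate $i$. The two logits at round $t$ differ by $2b|a_{t,i}-a'_{t,i}|$. Bernoulli laws with logits $y,y'$ have KL divergence at most $(y-y')^2/8$. The divergence between the transcripts is therefore at most $b^2R_i(\vartheta)$.

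If $R_i(\vartheta)\le Tb^2$, Pinsker's inequality bounds the total variation by $1/2$. Then for every $t$,
$$\mathbb P_\vartheta(a_{t,i}\vartheta_i\le0)+\mathbb P_{\vartheta'}(a_{t,i}\vartheta_i>0)\ge\tfrac12 .$$
So in either case $R_i(\vartheta)+R_i(\vartheta')\ge Tb^2/2$. Averaging over $\vartheta$ and summing over $i$ gives regret $\Omega(dTb^2)=\Omega(\min\{T,d\sqrt T\})$. From now on we may assume $d\le\sqrt T$.

### A.2 Hiding a random function

Let $0<\tau\le1/20$ and $r^2=\min\{1,C_\kappa T^{\rho-1}/\tau\}$. Let $0\in\mathcal A\subseteq\mathbb B$. Suppose $g$ is a random $C^2$ function on $\mathcal A/r$ such that:

- (i) $\|\nabla g(0)\|\le1$ and $\|\nabla^2g\|\le3$;
- (ii) $g(x)\ge0.24$ at some point $x\in\mathcal A/r$ of norm $1/4$;
- (iii) $\mathbb P(|g(x)|>\tau)\le1/(4T)$ for each fixed $x$.

We claim that every learner has regret $\Omega(Tr^2)=\Omega(\min\{T,C_\kappa T^\rho/\tau\})$ on some instance.

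Set $\mu_0(a)=-\|a\|^2/2$ and $\mu_g(a)=\mu_0(a)+\frac{r^2}4g(a/r)$. By (i), $\mu_g\in\mathcal U$. By (ii), $\max\mu_g\ge(0.06-1/32)r^2$. Under $\mu_g$, the adversary plays
$$c_t=(\mu_0-\mu_g)(a_t)-(\mu_0-\mu_g)(a_t'),\tag{2}$$
clipped to magnitude $C_\kappa T^{\rho-1}$. This feedback is $\rho$-imperfect.

Couple the run with an uncorrupted run on $\mu_0$, which is independent of $g$. By (iii), with probability at least $1/2$, all $2T$ actions of that run satisfy $|g(a/r)|\le\tau$. On this event no clipping occurs and the two runs coincide. Each action then has $\mu_g(a)\le r^2/80$, so it is suboptimal by at least $r^2/64$. Averaging over $g$ proves the claim.

### A.3 The ball

Take $g(x)=\langle u,x\rangle e^{-\|x\|^2/2}$, with $u$ uniform on the sphere. Then $\nabla g(0)=u$ and $g(u/4)>0.24$. With $s=\|x\|$, differentiation gives $\|\nabla^2g(x)\|\le(3s+s^3)e^{-s^2/2}\le3$. The spherical cap bound
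$$\mathbb P(|\langle u,e\rangle|>y)\le2e^{-dy^2/2}\qquad(\|e\|=1)\tag{3}$$
gives (iii) with $\tau=\sqrt{2\log(8T)/d}$. This proves the bound on the ball when $d/\log T$ exceeds a universal constant.

If $d=O(\log T)$, both parts of the theorem only require $\Omega(\min\{T,C_\kappa T^\rho\})$. Take $u=\pm e_1$ and $r^2=\min\{1,C_\kappa T^{\rho-1}\}$. Since $|g|\le1$, the corruption (2) is never clipped, and the two instances are indistinguishable. Their utilities sum to $2\mu_0\le0$, while each has maximum $\Omega(r^2)$. One of them therefore has regret $\Omega(Tr^2)$.

### A.4 The polytope

Let $n$ be a sufficiently large universal integer multiple of $T^3$, and let $\chi=\sqrt{6\log n/d}$. There are unit vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$ such that:

- (P1) $|\langle v_i,v_j\rangle|\le\chi$ for $i\ne j$;
- (P2) for every $y$, at most $n/(8T)$ indices $j$ satisfy $|\langle v_j,y\rangle|>\chi\|y\|$.

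To see this, draw them independently and uniformly. By (3), (P1) fails with probability at most $1/n$. The VC inequality (Vershynin, 2018, Section 8.3) bounds the expected largest deviation of empirical from true halfspace probabilities by $O(\sqrt{d/n})$. With (3) and Markov's inequality, this gives (P2) with probability at least $3/4$.

Let $P=\operatorname{conv}\{\pm v_i\}$ and $\mathcal A=rP$. Let $\phi$ be the odd $C^2$ function that vanishes on $[-2\chi,2\chi]$ and whose second derivative on $[0,\infty)$ is the symmetric tent of height $1/\chi$ on $[2\chi,4\chi]$. Then
$$|\phi''|\le1/\chi,\qquad|\phi(s)|\le(|s|-2\chi)_+,\qquad|s-\phi(s)|\le3\chi .$$
For a uniformly random index $j$, define
$$g_j(x)=\langle v_j,x\rangle-\sum_{i\ne j}\langle v_j,v_i\rangle\,\phi(\langle v_i,x\rangle).$$
We have $\nabla g_j(0)=v_j$ and, by (P1), $g_j(v_j/4)=1/4$.

Fix $x=\sum_ib_iv_i\in P$ with $\|b\|_1\le1$, and put $s_i=\langle v_i,x\rangle$. By (P1), $|s_i-b_i|\le\chi$. Hence $I=\{i:|s_i|>2\chi\}$ has at most $1/\chi$ elements. Gershgorin's theorem, applied to the Gram matrix, gives $\|\sum_{i\in I}v_iv_i^\top\|\le2$. The Hessian $\nabla^2g_j(x)$ is a combination of these matrices $v_iv_i^\top$ with coefficients in $[-1,1]$, so its norm is at most $2$. This proves (i) and (ii).

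For (iii), let $f_i=b_i-\phi(s_i)$ and $y=\sum_if_iv_i$. We have $\|f\|_\infty\le4\chi$. Since $|\phi(s_i)|\le|b_i|$, we also have $\|f\|_1\le2$. Therefore
$$\|y\|^2\le\|f\|_\infty\|f\|_1+\chi\|f\|_1^2\le12\chi .$$
The vector $y$ does not depend on $j$, and $g_j(x)=\langle v_j,y\rangle$ for $j\notin I$. By (P2), $|g_j(x)|\le4\chi^{3/2}$ for all but $|I|+n/(8T)\le n/(4T)$ indices.

Thus (iii) holds with $\tau=4\chi^{3/2}=O((\log T/d)^{3/4})$. This is at most $1/20$ unless $d=O(\log T)$, a case already treated. ∎

## Appendix B. Proof for Theorem 2

We use the following known facts.

**(F1)** (Bizeul and Klartag, 2025, Corollary 1.7 and display (15); the $M^*$ half is due to E. Milman.) Every body has an invertible affine image $K_0$, with $0$ in its interior, whose Minkowski functional $f$ satisfies
$$\mathbb Ef(Z)\cdot\mathbb E\max_{y\in K_0}\langle y,Z\rangle\lesssim d\log^3(d+1).$$
This is their spherical bound in Gaussian form. The case $d=1$ is trivial.

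**(F2)** (Kiefer and Wolfowitz, 1960, applied to the vectors $(1,y)$.) Every body $K$ carries a distribution with mean $\bar v$ and covariance $M\succ0$ such that $(y-\bar v)^\top M^{-1}(y-\bar v)\le d$ for all $y\in K$.

**(F3)** (Gaussian concentration and Sudakov's inequality.) If $f$ is $b$-Lipschitz, then $\mathbb P(f(Z)\ge\mathbb Ef(Z)+y)\le e^{-y^2/(2b^2)}$. If $\mathcal X$ is $\varepsilon$-separated, then $\varepsilon\sqrt{\log|\mathcal X|}\lesssim\mathbb E\max_{y\in\mathcal X}\langle y,Z\rangle$.

**(F4)** (Nesterov, 2004, Section 4.2.) Barrier parameters add under intersection, and a ball has a barrier of parameter $1$. A body with a $\nu$-self-concordant barrier lies between an ellipsoid and its concentric $3\nu$-dilate.

We also use one observation. If $f$ is the support function of a bounded set containing $0$, then $\mathbb Ef(Z)\ge\mathbb E\langle y,Z\rangle_+=\|y\|/\sqrt{2\pi}$ for each $y$ in the set. So the radius of the set and the Lipschitz constant of $f$ are at most $\sqrt{2\pi}\,\mathbb Ef(Z)$.

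### B.1 Proof for Lemma 1

For $h\in\mathcal H_x$, put $H(y)=h(x+\lambda(y-x))/\lambda$ on $K$. Then $H$ is $G$-Lipschitz, $|H|\le2RG$, $\nabla H$ is $\lambda\beta$-Lipschitz, and $\nabla H(x)=\nabla h(x)$. In both parts we choose a random $X\in K$ and variables $\xi_v$. We set $A=x+\lambda(X-x)$ and take $w_v$ to be a clipped version of $\xi_v/\lambda$.

**(a)** Let $k=\lceil\sqrt d\rceil$. Draw $V_1,\dots,V_k$ independently from (F2), and put
$$U_i=V_i-\bar v,\qquad X=\frac1k\sum_iV_i,\qquad\xi_v=\sum_iv^\top M^{-1}U_i.$$
For $v\in K-K$ we have $v^\top M^{-1}v\le4d$. Each summand of $\xi_v$ is therefore centered, has variance at most $4d$, and is bounded by $2d$.

The point $X^-=X-U_1/k$ lies in $K$ and is independent of $U_1$. Taylor's theorem gives
$$H(X)=H(X^-)+\tfrac1k\langle\nabla H(X^-),U_1\rangle+\mathrm{rem},\qquad|\mathrm{rem}|\le\frac{\lambda\beta D^2}{2k^2}.$$
By symmetry, $\mathbb E[\xi_vH(X)]=k\,\mathbb E[v^\top M^{-1}U_1H(X)]$. Hence
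$$\big|\mathbb E[\xi_vH(X)]-\langle\mathbb E\nabla H(X^-),v\rangle\big|\le k\cdot2\sqrt d\cdot\frac{\lambda\beta D^2}{2k^2}\le\lambda\beta D^2.$$
Replacing $\mathbb E\nabla H(X^-)$ by $\nabla h(x)$ costs another $\lambda\beta D^2$. By (1), the bias is at most $\theta\Delta/16$.

We also have $\mathbb E\xi_v^2\le4kd\le8d^{3/2}$. With $s=2d$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\xi_v/s}\le e^{k/d}\le e$.

**(b)** This is the estimator of Flaxman et al. (2005) on an ellipsoid. Let $z_0+S_0\mathbb B\subseteq K\subseteq z_0+\psi S_0\mathbb B$. Take $u$ uniform on the sphere, $X=z_0+S_0u$ and $\xi_v=d\langle S_0^{-1}v,u\rangle$.

By the divergence theorem, $\mathbb E[\xi_vH(X)]$ is the average of $\langle\nabla H,v\rangle$ over the inner ellipsoid. The bias is thus at most $\lambda\beta D^2$. Put $s=2\psi\sqrt d\le2d$. Since $\|S_0^{-1}v\|\le2\psi$ and $\mathbb Ee^{\langle y,u\rangle}\le e^{\|y\|^2/(2d)}$, we have $\mathbb E\xi_v^2\le s^2$ and $\mathbb Ee^{\pm\xi_v/s}\le e$.

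**Clipping.** In both cases, clip $\xi_v$ at magnitude $2s\log T$. We have $\mathbb E(|\xi_v|-2s\log T)_+\le2es/T^2$ and $s\le2T$. Clipping therefore adds at most $8eRG/T\le22RG/T$ to the bias. ∎

### B.2 Proof for Lemma 2

Write $K=z+S_1K_0$, with $K_0$ and $f$ as in (F1). The function $f$ is the support function of the polar of $K_0$. By (F3) and the observation above, $\mathbb P(f(Z)\ge y)\le T^{-2}$ for $y=(1+\sqrt{8\pi\log T})\,\mathbb Ef(Z)$.

Take $S=S_1/y$. Then $z+SZ\in\operatorname{int}K$ whenever $f(Z)<y$, and
$$\mathbb E\|S^{-\top}Z\|_K=2y\,\mathbb E\max_{v\in K_0}\langle v,Z\rangle=\tilde O(d).\qquad∎$$

### B.3 Proof for Lemma 3

We may assume $n\le T$. By the definition of $\hat g$,
$$\|\hat g-\nabla F(x)\|_K\le2\max_{u\in\mathcal N}|\hat y_u-\langle\nabla F(x),u\rangle|+2\sup_v|\langle\tilde g-\nabla F(x),v-u(v)\rangle|.\tag{4}$$

**The net.** Put $\ell_0=\log(2T|\mathcal N|)$. By Lemma 2, the set $S^{-1}(K-K)$ has Gaussian width $\tilde O(d)$, and hence radius $\tilde O(d)$. Sudakov's inequality and $\Gamma_2\le\Gamma_{\max}$ give the first bound below. The volumetric packing bound and $\Gamma_2\ge1$ give the second.
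$$\Gamma_2\sqrt{\ell_0}=\tilde O(d),\qquad\ell_0=\tilde O(d),\qquad\Gamma_\infty\ell_0=\tilde O(d^2).\tag{5}$$

**Clean answers.** Let $P_t=\sigma(\mu(a_t)-\mu(x))$. Using fresh uniform variables $\zeta_t\in[0,1]$, realize
$$Y_t=\mathbf 1\{\zeta_t\le\sigma(\mu(a_t)-\mu(x)+c_t)\},\qquad Y_t^0=\mathbf 1\{\zeta_t\le P_t\}.$$
Within each half of the call, the draws and their clean answers are i.i.d. If the call is cut short, extend these sequences with independent copies. A superscript $0$ denotes an estimate computed from clean answers.

Bernstein's inequality and a union bound over $\mathcal N$ show that, with probability $1-1/T$,
$$\max_u|\hat y_u^0-\mathbb E\hat y_u^0|\lesssim\frac{\Gamma_2\sqrt{n\ell_0}+\Gamma_\infty\ell_0}n=\frac{\tilde O(d\sqrt n+d^2)}n.$$
The bias of $\hat y_u^0$ is bounded by Definition 2 with $h=h_x$.

Let $H$ be as in B.1 for $h=h_x$. Gaussian integration by parts, applied to the Lipschitz function $H\circ\Pi_K$, gives $\mathbb E\tilde g^0=\mathbb E\nabla(H\circ\Pi_K)(z+SZ)$. By Lemma 2 and (1),
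$$\|\mathbb E\tilde g^0-\nabla F(x)\|_K\le\lambda\beta D^2+\frac{2GD}{T^2}\le\frac{\theta\Delta}{32}+\frac{4RG}{T^2}.$$

For independent random signs $\varepsilon_i$, the vector $\sum_i\varepsilon_i(2Y_i^0-1)Z_i$ has the law of $\sqrt n\,Z$. Symmetrization and (F3) therefore give, for $r\ge1$,
$$\big(\mathbb E\|\tilde g^0-\mathbb E\tilde g^0\|_K^r\big)^{1/r}\le\frac{(\mathbb E\|S^{-\top}Z\|_K^r)^{1/r}}{\lambda\sqrt n}\le\sqrt{\frac rn}\;\tilde O(d).$$
Take $r=\log T$. By Markov's inequality, $\|\tilde g^0-\mathbb E\tilde g^0\|_K=\tilde O(d/\sqrt n)$ with probability $1-1/T$.

Since $v-u(v)\in2(K-K)$ and $d^2\le d\sqrt T$, the clean estimates contribute at most $\theta\Delta/4+\tilde O(d\sqrt T)/n$ to (4).

**Changed answers.** For rounds of this call, define
$$I_t=\mathbf 1\{|\zeta_t-P_t|\le L_1\epsilon_t\},\qquad I_t'=\mathbf 1\{L_1\epsilon_t<|\zeta_t-P_t|\le L_1|c_t|\}.$$
Set both to zero in other rounds. Within the call, $|Y_t-Y_t^0|\le I_t+I_t'$.

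Suppose $X_t\in[0,1]$ are adapted and their conditional means $m_t$ sum to at most $m$ almost surely. Then $\mathbb P(\sum X_t>2m+y)\le e^{-y}$, because $\exp\sum(X_t-2m_t)$ is a supermartingale. We apply this to three kinds of sequence.

- Given the history before round $t$, the mean of $I_t$ is at most $2pL_1\epsilon_t$. Here we use that $\epsilon_t$ is fixed before the coin and the action are drawn.
- For the same reason, in the first half of the call the mean of $I_t|w_{u,t}|/\Gamma_\infty$ is at most $2pL_1\epsilon_t\Gamma_2/\Gamma_\infty$.
- Given also the draws of round $t$ and $c_t$, but not $\zeta_t$, the mean of $I_t'$ is at most $2L_1(|c_t|-\epsilon_t)_+$.

So with probability $1-3/T$,
$$\sum_tI_t\le4L_1pE+\log T,\qquad\sum_tI_t'\le4L_1C+\log T,\qquad\max_u\sum_tI_t|w_{u,t}|\le4L_1\Gamma_2pE+\Gamma_\infty\ell_0 .$$
By (5), it follows that $n\max_u|\hat y_u-\hat y_u^0|=\tilde O(\Gamma_2pE+\Gamma_\infty C+d^2)$.

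For the Gaussian half, there are at most $(2n)^s$ signed subsets of $\{1,\dots,n\}$ of size $s$. By (F3) and a union bound over all $s\ge1$, with probability $1-1/T$ every such subset satisfies
$$\Big\|\sum\pm Z_i\Big\|\le\sqrt s\,\big(\sqrt d+\sqrt{2s\log(4nT)}\big)=\tilde O(d+s).$$
Apply this to the changed answers, for which $s\le\sum_t(I_t+I_t')$. Since $\|S^{-1}(v-u(v))\|\le\Gamma_2$,
$$n\sup_v|\langle\tilde g-\tilde g^0,v-u(v)\rangle|\le\Gamma_2\,\tilde O(d+pE+C)=\tilde O(d^2+\Gamma_2pE+\Gamma_\infty C).$$
Substituting these bounds in (4) proves the lemma. ∎

### B.4 Proof for Lemma 4

Put $\eta=\theta\Delta$. The point $x^+=\Pi_K(x+\hat g/\beta)$ maximizes $\langle\hat g,y-x\rangle-\frac\beta2\|y-x\|^2$ over $y\in K$. Compare it with $y=x+(a^*-x)/q\in K$. Smoothness, the error bound and strong concavity give
$$F(x^+)-F(x)\ge\frac1q\Big[\langle\nabla F(x),a^*-x\rangle-\frac\omega2\|a^*-x\|^2\Big]-2\eta\ge\frac{\mathrm{gap}(x)}q-2\eta .$$
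After $Q$ steps, $\mathrm{gap}(x)\le e^{-Q/q}\Delta+2q\eta\le3q\eta$.

Suppose $\mathrm{gap}(y)\le\eta$. Then $y\in K$, and
$$\langle\nabla F(x),y-x\rangle-\tfrac\omega2\|y-x\|^2\ge F(y)-F(x)\ge-\eta .$$
Hence $y\in K'$, which proves the inner inclusion.

Conversely, let $y\in K'$ and $r=\|y-x\|$. Then $\langle\nabla F(x),y-x\rangle\ge\frac\omega2r^2-3\eta$. By smoothness,
$$3q\eta\ge F\Big(x+\frac{y-x}{2q}\Big)-F(x)\ge\frac1{2q}\Big(\frac\omega4r^2-3\eta\Big).$$
Thus $\frac\omega4r^2\le9q^2\eta$, and
$$\mathrm{gap}(y)\le3q\eta+3\eta+\tfrac\beta2r^2\le24q^3\eta=\Delta/2.\qquad∎$$

### B.5 Completing the proof

Let $\ell\ge0$ be the least integer with $2^{-\ell}\Gamma_2E\le B$, so that $2^\ell\le1+2\Gamma_2E/B$. There are at most $1+\log_2T$ epochs. We claim that, with probability $1-\tilde O(1/T)$,
$$K_{j,m}\text{ is }\Delta_m\text{-good for all }j\text{ and all }m\le(j-\ell)_+ .\tag{6}$$

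This always holds for $m=0$. Assume it holds for a completed epoch $j$, and let $m\le j-\ell$. Level $m$ is selected $4(Q+1)N2^m$ times in expectation, which is twice what it needs. By Chernoff's bound, it finishes with probability at least $1-1/T$.

Moreover, $p_{j,m}\le2^{m-j}\le2^{-\ell}$. By Lemma 3, with probability $1-O(1/T)$, each of its estimates has error at most
$$\frac{\theta\Delta_m}4+\frac{2\Lambda B}{N2^m}\le\theta\Delta_m .$$
By Lemma 4, $K'_{j,m}$ is then $\Delta_{m+1}$-good. Its intersection with a $\Delta_m$-good set is also $\Delta_{m+1}$-good, and in particular has nonempty interior. Induction on $m$ gives (6) for epoch $j+1$. A union bound over $(j,m)$ proves the claim.

Suppose (6) holds at the start of epoch $j$. Level $m$ plays only in $K_{j,m}$, and these sets decrease in $m$. All its actions therefore have gap at most $\Delta_0(2^{-m}+2^{\ell-j})$, even if its own set is not good. The conditional expected regret of the epoch is at most a constant times
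$$\sum_{m=0}^jN2^m\big(2^{-m}+2^{\ell-j}\big)\le N\big(j+1+2^{\ell+1}\big)=\tilde O(B+\Gamma_2E).$$
Failure of (6) adds $\tilde O(1)$ in expectation. Summing over epochs gives
$$\mathrm{Reg}_T=\tilde O\big(d\sqrt T+\Gamma_2E+\Gamma_\infty C\big).$$
With Lemma 1(a), this is the first bound.

For the second bound, each $K_{j,m}$ is the intersection of $\mathcal A$ with at most $(1+\log_2T)^2$ balls. By (F4), it lies between an ellipsoid and its $\psi$-dilate, where $\psi=3\nu+3(1+\log_2T)^2$. If $\psi\le\sqrt d$, run the algorithm with Lemma 1(b). Otherwise the first bound already implies the second. ∎

## Appendix C. Proof for Theorem 3

### C.1 The lower bound

First choose $y_0,y_1\in\mathcal A$ at distance at least $R$, and consider the utilities $-\alpha\|a-y_i\|^2\in\mathcal U$. A corruption of at most $8\alpha R^2$ per round makes one look like the other. The two suboptimalities of any action sum to at least $\alpha R^2/2$. Masking for $\min\{T,\lfloor C/(8\alpha R^2)\rfloor\}$ rounds gives regret $\Omega(C)-O(1)$. This covers all decoys with $\gamma<4$.

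Now take a $(\Delta,\gamma)$-decoy with $\gamma\ge4$. At the maximizer $a_0$ of $\mu_0$,
$$\Delta-2LR\le\mathbb E[\mu_1(a_0)-\mu_0(a_0)]\le\Delta/4,$$
so $\Delta\le3LR$. Run the learner on $\mu_0$ without corruption, and put
$$r_t=\sum_{a=a_t,a_t'}\big(\Delta+\max\mu_0-\mu_0(a)\big)\in[2\Delta,10LR].$$
Let $n\le T$ be the largest integer with $W:=\sum_{t\le n}r_t\le\gamma C/2$. Then $W\ge\min\{2T\Delta,\ \gamma C/2-10LR\}$.

This run is independent of $\mu_1$. Conditionally on the run, Markov's inequality shows that with probability at least $1/2$,
$$\sum_{t\le n}\ \sum_{a=a_t,a_t'}|\mu_1(a)-\mu_0(a)|\le2W/\gamma\le\min\{C,W/2\}.$$
Under $\mu_1$, let the adversary play (2), with $\mu_1$ in place of $\mu_g$, for as long as its budget permits. On the event above, the coupled runs agree through round $n$. Since $\max\mu_1\ge\max\mu_0+\Delta$, their total suboptimality under $\mu_1$ is at least $W-W/2$. Averaging over $\mu_1$ and taking the supremum over decoys proves the lower bound.

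### C.2 Either a probe or a decoy exists

The probes in this section may leave $K$, so we need a known bound on their regret. Let $|\cdot|_K$ be the norm with unit ball $K-K$, and define
$$\mathrm{cost}(a)=\Delta(1+|a-x|_K)+\beta\|a-x\|^2.$$
If $K$ is $\Delta$-good and $x\in K$, then for all $a\in\mathcal A$,
$$\frac{\mathrm{gap}(a)}{10q}\le\mathrm{cost}(a)\le\frac2\theta\big(\Delta+\mathrm{gap}(a)\big).\tag{7}$$

For the left inequality, note that $|\langle\nabla F(x),y-x\rangle|\le\Delta+\beta D^2/2\le5q\Delta$ for $y\in K$. So $\|\nabla F(x)\|_K\le10q\Delta$, and smoothness at $x$ gives the claim.

For the right inequality, concavity shows that $a^*+s(a-a^*)\in K$ for $s=\min\{1,\theta\Delta/\mathrm{gap}(a)\}$. Hence $|a-x|_K\le2+\mathrm{gap}(a)/(\theta\Delta)$. Strong concavity gives $\|a-x\|^2\le4(\Delta+\mathrm{gap}(a))/\omega$. Finally, $3+4q\le1/\theta$.

**Lemma 5 (Duality).** *There are constants $\delta_1>0$ and $\delta_2\in(0,1]$, depending only on the constants of Section 2, with the following property. If $K$ is $\Delta$-good, $x\in K$ and $\delta_2\Gamma>\gamma_{\mathcal A}(\delta_1\Delta)$, then there is a $(\Gamma,\Gamma)$-probe for $(K,x,\Delta)$ with $\mathbb E\,\mathrm{cost}(A)\le2\Delta$.*

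*Proof.* Put $\tau=\theta\Delta/64$. Let $\mathcal V$ be a finite Euclidean $(2\tau/G)$-net of $K-K$. The functions $h/\mathrm{cost}$, for $h\in\mathcal H_x$, are uniformly equicontinuous. So there is a finite $\mathcal A_0\subseteq\mathcal A$ such that every $a\in\mathcal A$ has a neighbor in $\mathcal A_0$ at which each of these functions is within $\tau/(\Gamma\Delta)$ of its value at $a$.

Let $\mathcal S$ be the compact convex set of arrays $(s_v(a))_{v\in\mathcal V,a\in\mathcal A_0}$ satisfying
$$\sum_a\mathrm{cost}(a)\max_v|s_v(a)|\le\Gamma\Delta .$$
Define
$$\mathrm{val}=\min_{s\in\mathcal S}\ \sup_{v\in\mathcal V,\,h\in\mathcal H_x}\Big[\langle\nabla h(x),v\rangle-\sum_as_v(a)h(a)\Big].$$

**If $\mathrm{val}\le2\tau$, we build a probe.** Take a minimizer and put $m(a)=\max_v|s_v(a)|$. Since $\mathrm{cost}\ge\Delta$, we have $\sum_am(a)\le\Gamma$. With probability $m(a)/\Gamma$, choose $A=a$ and $w_v=\Gamma s_v(a)/m(a)$. With the remaining probability, choose $A=x$ and zero weights. For $v\notin\mathcal V$, use the weight of a nearest point of $\mathcal V$.

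Then $|w_v|\le\Gamma$ and $\mathbb E\,\mathrm{cost}(A)\le2\Delta$. Since $\mathcal H_x=-\mathcal H_x$, the bias is at most $4\tau=\theta\Delta/16$.

**If $\mathrm{val}>2\tau$, we build a decoy.** The payoff is affine in $s$ and $\mathcal S$ is compact and convex, so the minimax theorem applies. It gives a finitely supported random pair $(v,h)$ whose expected payoff exceeds $2\tau$ against every $s\in\mathcal S$. Since $\mathcal H_x$ is convex, we may replace $h$ by $\mathbb E[h\mid v]$, so that $h$ is a function of $v$.

For $a\in\mathcal A_0$, test against the array supported on $a$ with $s_v(a)=\Gamma\Delta\operatorname{sign}(h(a))/\mathrm{cost}(a)$. Write $\xi=\|\nabla h(x)\|_K\ge\langle\nabla h(x),v\rangle$. Passing from $\mathcal A_0$ to $\mathcal A$ loses at most $\tau$, so
$$\mathbb E\xi-\tau>\Gamma\Delta\,\frac{\mathbb E|h(a)|}{\mathrm{cost}(a)}\qquad\text{for all }a\in\mathcal A.$$

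Let $W=\mathbb E[\xi\mathbf 1\{\xi\ge\tau\}]$, so that $W\ge\mathbb E\xi-\tau>0$. Reweight the law by the density $\xi\mathbf 1\{\xi\ge\tau\}/W$, and write $\mathbb E'$ for the new expectation. Set $g=\tau h/\xi$. Under the new law, $g\in\mathcal H_x$ and $\|\nabla g(x)\|_K=\tau$. By (7),
$$\mathbb E'|g(a)|\le\frac{\tau\,\mathbb E|h(a)|}W\le\frac{\tau\,\mathrm{cost}(a)}{\Gamma\Delta}\le\frac{\Delta+\mathrm{gap}(a)}{32\Gamma}.\tag{8}$$
After changing the sign of each $g$ if necessary, there is $y_g\in K$ with $\langle\nabla g(x),y_g-x\rangle\ge\tau/2$.

Define the constants
$$\delta=\min\Big\{\frac\alpha\beta,\frac{\alpha R}G\Big\},\qquad s_0=\min\Big\{1,\frac{\delta\theta\omega}{4096\,\alpha}\Big\},\qquad\delta'=\frac{\delta s_0\theta}{1024},$$
and the utilities
$$\mu_0(a)=\delta'(F(a)-F(x))-\alpha\|a-x\|^2,\qquad\mu_1=\mu_0+\delta g .$$
Both are $\alpha$-strongly concave and $6\alpha R$-Lipschitz, with $4\alpha$-Lipschitz gradient. So they lie in $\mathcal U$.

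We have $\mu_0(x)=0$ and $\mu_0(a)\le\delta'(\Delta-\mathrm{gap}(a))$. Thus $0\le\max\mu_0\le\delta'\Delta$. At $a=x+s_0(y_g-x)\in K$, smoothness and (1) give
$$\mu_1(a)\ge-\delta'\Delta+\frac{\delta s_0\tau}2-2\alpha s_0^2D^2\ge-\delta'\Delta+8\delta'\Delta-4\delta'\Delta=3\delta'\Delta .$$
Hence $\max\mu_1\ge\max\mu_0+2\delta'\Delta$. Finally, by (8), for every $a\in\mathcal A$,
$$2\delta'\Delta+\max\mu_0-\mu_0(a)\ge\delta'(\Delta+\mathrm{gap}(a))\ge\frac{32\delta'\Gamma}\delta\,\mathbb E'|\mu_1(a)-\mu_0(a)|.$$
This is a $(\delta_1\Delta,\delta_2\Gamma)$-decoy with $\delta_1=2\delta'$ and $\delta_2=32\delta'/\delta$. It contradicts the hypothesis on $\Gamma$, so the first case holds. ∎

### C.3 The upper bound

Again assume $T\ge\max\{3,d^2\}$. Start from $K_0=\mathcal A$ and run the phases $K_{m+1}=\text{Shrink}(K_m,\Delta_m,n_m)$ one after another, where
$$\Gamma^{(m)}=\min\Big\{\Gamma_{\max},\ \frac{2\gamma_{\mathcal A}(\delta_1\Delta_m)}{\delta_2}\Big\},\qquad n_m=\Big\lceil\frac{2\Lambda(d\sqrt T+\Gamma^{(m)}C)}{\theta\Delta_m}\Big\rceil .$$
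If $\Gamma^{(m)}=\Gamma_{\max}$, use the probes of Lemma 1(a). Otherwise use any $(\Gamma^{(m)},\Gamma^{(m)})$-probe with $\mathbb E\,\mathrm{cost}(A)\le2\Delta_m$. These requirements involve only $\mathcal A$, $K_m$, $x$ and known parameters, so the learner can make this choice. By Lemma 5, such a probe exists whenever $K_m$ is $\Delta_m$-good. If none exists, the learner plays arbitrarily from then on.

Since $n_m\gtrsim2^m$, there are $O(\log T)$ phases. Apply Lemma 3 with $p=1$ and $E=0$, followed by Lemma 4. With probability $1-\tilde O(1/T)$, every $K_m$ is $\Delta_m$-good.

Given that $K_m$ is good, each round of phase $m$ has expected regret $O(\Delta_m)$. This is immediate for actions in $K_m$, and follows from (7) for the probes. The phase therefore costs at most
$$O\big(\Delta_m\min\{T,n_m\}\big)\le\tilde O\Big(d\sqrt T+\min\{T\delta_1\Delta_m,\ \gamma_{\mathcal A}(\delta_1\Delta_m)C\}\Big)\le\tilde O\big(d\sqrt T+\Phi_{\mathcal A}(T,C)\big).$$
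Summing over phases completes the proof. ∎

## Appendix D. Proof for Proposition 1

Let $\mu_\pm(a)=\pm a_1-\|a\|^2/2$ on the simplex. Under $\mu_-$, an action $a$ is suboptimal by at least $a_1$. So in the uncorrupted run on $\mu_-$, the sum $W=\sum_t(a_{t,1}+a'_{t,1})$ has mean $O(B)$. By Markov's inequality, $W\le B'$ with probability at least $1/2$, for some $B'=O(B)$.

Under $\mu_+$, the adversary plays $c_t=-2(a_{t,1}-a'_{t,1})$ for as long as a budget of $2B'$ permits. On the event $W\le B'$, the coupled runs coincide. Under $\mu_+$, an action $a$ is suboptimal by at least $\frac12-a_1$. The total suboptimality on this event is therefore at least $T-B'$. ∎
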